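\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\sE}{\mathsf E}
\newcommand{\sK}{\mathsf K}
\newcommand{\sB}{\mathsf B}
\newcommand{\sL}{\mathsf L}
\newcommand{\cR}{\mathcal R}
\newcommand{\kl}{\mathsf{KL}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\begin{document}
\title{Limits of $\sE_\gamma$-Contraction and of Two-Point Formulas, with Applications to Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
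\maketitle

\begin{abstract}
The contraction coefficient of a Markov kernel under $\sE_\gamma$-divergence equals the largest divergence between two of its rows. Taken over all $\gamma$, these coefficients form the local privacy profile of the kernel. For finite alphabets, we determine how much such two-point quantities reveal about other contraction coefficients. First, if a kernel has KL contraction coefficient $s\in(0,1)$, then any kernel with the same profile has coefficient at most $\frac{s}{\sqrt{1-s}}\log\frac{1+\sqrt{1-s}}{\sqrt s}$. This is sharp for every $s$, and it behaves like $\frac s2\log\frac1s$ for small $s$. The ambiguity is at most logarithmic for every $f$-divergence, and it vanishes only if the contraction coefficient coincides with that of a single $\sE_\gamma$-divergence. Second, the best factor within which the KL coefficient can be recovered from the diameters of the kernel under $k$ fixed $f$-divergences is exactly $\sec^2\frac{\pi}{4k+2}$. For $k=1$, this replaces the factor $2$ of Ordentlich and Polyanskiy by the optimal $4/3$. As an application, we construct pairs of locally private mechanisms with identical profiles such that $n$ uses of the first reveal asymptotically nothing, while $n$ uses of the second separate two inputs almost perfectly.
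\end{abstract}

\section{Introduction}
Let $\sK$ be a Markov kernel between finite alphabets, with rows $\sK_x$. An $f$-divergence $D_f$ assigns two numbers to $\sK$, its \textit{contraction coefficient} and its \textit{diameter}:
\begin{equation*}
\eta_f(\sK)\coloneqq\sup_{\mu,\nu:\ 0<D_f(\mu\|\nu)<\infty}\frac{D_f(\mu\sK\|\nu\sK)}{D_f(\mu\|\nu)},
\qquad
\Delta_f(\sK)\coloneqq\max_{x,x'}D_f(\sK_x\|\sK_{x'}).
\end{equation*}
Converse proofs need the first number, whereas the second is easy to compute and is what a local privacy guarantee controls. Dobrushin \cite{Dob} proved that they agree for total variation. Asoodeh, Diaz, and Calmon \cite[Theorem 2]{ADC} proved the same for the divergence $\sE_\gamma(P\|Q)\coloneqq\max_A[P(A)-\gamma Q(A)]$.\footnote{Their theorem covers general alphabets. The finite case is traced in \cite{NGH} back to \cite{CKZ}.} Writing $\eta_\gamma$ for its contraction coefficient,
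\begin{equation}\label{eq:twopoint}
\eta_\gamma(\sK)=\max_{x,x'}\sE_\gamma(\sK_x\|\sK_{x'}),\qquad\gamma\ge1.
\end{equation}
Thus $\sK$ satisfies $(\eps,\delta)$-local differential privacy (LDP) exactly when $\eta_{e^\eps}(\sK)\le\delta$. We call $\gamma\mapsto\eta_\gamma(\sK)$, $\gamma\geq 1$, the \textit{profile} of $\sK$. We write $\sK\sim\sK'$ when two kernels, possibly on different alphabets, have the same profile.

The method of \cite{ADC} is to compute the profile and then transfer it to other divergences. One value of $\gamma$ gives $\eta_f\le1-(1-\eta_\gamma)/\gamma$, and an integral over all $\gamma$ gives a finer bound \cite[Corollary 1]{ADC}. Several later works sharpen this transfer \cite{AZ,GI,ZADC,NGH}. We ask how far it can go. Any upper bound on $\eta_f(\sK)$ computed from the profile also holds for every $\sK'\sim\sK$, so the unavoidable loss is measured by
\begin{equation*}
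\Gamma_f(s)\coloneqq\sup\{\eta_f(\sK'):\ \sK'\sim\sK,\ \eta_f(\sK)\le s\},
\end{equation*}
where both kernels vary. For KL-divergence we find this function exactly.

\begin{theorem}\label{thm:gap}
For every $s\in(0,1)$,
\begin{equation}\label{eq:Gamma}
\Gamma_\kl(s)=\frac{s}{\sqrt{1-s}}\,\log\frac{1+\sqrt{1-s}}{\sqrt s}.
\end{equation}
The supremum is approached by kernels with $\eta_\kl(\sK)=s$.
\end{theorem}

As $s\to0$, we have $\Gamma_\kl(s)/s=\frac12\log\frac4s+o(1)$. Hence all the $\sE_\gamma$-diameters together do not determine $\eta_\kl$ within any constant factor. In contrast, we will see that a single well-chosen diameter determines it within $4/3$.

\subsection{Main Contributions}
All results concern finite alphabets and non-affine convex $f$.

\noindent\textbf{What the profile determines:}
The values of $\eta_f$ on the kernels with a given profile form a closed interval, whose endpoints we identify in Theorem~\ref{thm:range}. For KL-divergence both endpoints are explicit functions of the profile, and Theorem~\ref{thm:gap} follows by comparing them. Theorem~\ref{thm:rigid} shows that $\eta_f$ is a function of the profile only if $\eta_f=\eta_\gamma$ for one fixed $\gamma$. Theorem~\ref{thm:log} shows that $\Gamma_f(s)\le2s\log\frac e{2s}$ for all $f$ and all $s\le\frac12$. This order is attained whenever $f$ is twice continuously differentiable near $1$ with $f''(1)>0$.

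\noindent\textbf{Optimal two-point formulas:}
We then allow any $k$ fixed $f$-divergences in place of the $\sE_\gamma$-divergences, and any rule for combining the $k$ diameters. Theorem~\ref{thm:sec} shows that the best worst-case approximation factor for $\eta_\kl$ is exactly $\sec^2\frac\pi{4k+2}$, and that Le Cam divergences at explicit nodes attain it. If the divergences must be symmetric, the best factor is $2$ for every $k$.

\noindent\textbf{Local differential privacy:}
For each fixed $\eps>0$, the logarithmic gap persists among $\eps$-LDP mechanisms, with the same leading constant (Proposition~\ref{prop:ldp}). Consequently, there are $\eps$-LDP mechanisms $\sK_n\sim\sK_n'$ whose $n$-fold tensor powers have Dobrushin coefficients tending to $0$ and to $1$, respectively (Corollary~\ref{cor:tensor}).

\subsection{Additional Related Work}
The closest result to Theorem~\ref{thm:sec} is due to Ordentlich and Polyanskiy \cite{OP}. Building on \cite{PW}, they showed that
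\begin{equation}\label{eq:OP}
\tfrac12\Delta_{H^2}(\sK)\le\eta_\kl(\sK)\le\Delta_{H^2}(\sK),
\end{equation}
where $H^2(P,Q)=2-2\sum_y\sqrt{P(y)Q(y)}$. We know of no earlier approximation by a diameter with a smaller worst-case factor, and of no lower bound that holds for all choices of divergence. Since $\eta_f=\eta_\kl$ for non-affine operator convex $f$ \cite{CRS}, our results for $\eta_\kl$ also hold for the $\chi^2$ and squared Hellinger contraction coefficients.

The closest results to Theorems~\ref{thm:gap} and~\ref{thm:log} concern quantization. Bhatt et al.\ \cite{BNOP} found that one-bit quantization can cost a logarithmic factor in mutual information. Pensia, Jog, and Loh \cite{PJL} proved a logarithmic reverse data processing inequality for a class of well-behaved $f$-divergences, and showed that it is tight up to constants for $H^2$. Their results, combined with \eqref{eq:OP} and Theorem~\ref{thm:range}, would give the order of $\Gamma_\kl$ but not the function \eqref{eq:Gamma}. The thresholding step in our proof of Theorem~\ref{thm:log} follows the idea of these papers. For contraction coefficients it turns out to need no regularity of $f$.

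The description of privacy by a testing region and a dominating pair of distributions goes back to Blackwell's theorem \cite{Bla} and is developed in \cite{KOV,DRS,ZDW}. We use it for the upper endpoint in Theorem~\ref{thm:range}. Sharp upper bounds on $\eta_\kl$ were known under pure LDP \cite{AZ}, also with an added total variation constraint \cite{GI}. Balle et al.\ \cite{BBGHS} showed that R\'enyi divergences are not determined by binary tests. Theorem~\ref{thm:rigid} settles the analogous question for the contraction coefficients of all $f$-divergences.

\subsection{Paper Organization}
Section~\ref{sec:profile} studies the kernels that share a profile. Section~\ref{sec:diam} treats finitely many arbitrary diameters, and Section~\ref{sec:ldp} gives the consequences for privacy. Proofs are in the Appendix.

\subsection{Notation}
Alphabets are finite, kernels have at least two inputs, and logarithms are natural. We write $\bar a=1-a$, $a^+=\max\{a,0\}$, and $[m]=\{1,\dots,m\}$. A \textit{generator} is a non-affine convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. Subtracting a supporting line at $1$ does not change $D_f$, so we assume $f\ge0$. We put $F(p,q)=qf(p/q)$, extended by limits when exactly one argument vanishes and by $F(0,0)=0$. Then $D_f(P\|Q)=\sum_yF(P(y),Q(y))$. We abbreviate $d_f(a\|b)=D_f(\Ber(a)\|\Ber(b))$.

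A \textit{pair} $(P,Q)$ is the binary-input kernel with rows $P$ and $Q$. In sums over its outputs, $p$ and $q$ stand for $P(y)$ and $Q(y)$, and terms with $p=q=0$ are omitted. For $z=(p,q)\in[0,1]^2$, let $\sB(z)=(\Ber(p),\Ber(q))$ and $R_f(z)=\eta_f(\sB(z))$. The \textit{thinning} $\sK^{(t)}$ applies $\sK$ with probability $t$ and otherwise outputs a new erasure symbol. For $t>0$, thinning multiplies every $\eta_f$ and every $\Delta_f$ by $t$.

\section{Contraction Coefficients of Kernels with a Given Profile}\label{sec:profile}
In this section we find the range of $\eta_f$ over the kernels that share a profile. We rely on three published results. The first is the reduction to binary inputs \cite[Theorem 2]{OP}:
\begin{equation}\label{eq:binary}
\eta_f(\sK)=\max_{x,x'}\eta_f(\sK_x,\sK_{x'}).
\end{equation}
The second expresses the KL coefficient of a pair through Le Cam divergences \cite[Appendix B]{PW}:
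\begin{equation}\label{eq:LC}
\eta_\kl(P,Q)=\sup_{0<\beta<1}\sL_\beta(P\|Q),\qquad
\sL_\beta(P\|Q)\coloneqq\beta\bar\beta\sum\frac{(p-q)^2}{\beta p+\bar\beta q}=1-\sum\frac{pq}{\beta p+\bar\beta q}.
\end{equation}
Each $\sL_\beta$ is an $f$-divergence, and $\sL_\beta(P\|Q)=\sL_{\bar\beta}(Q\|P)$. The last expression shows that $\sL_\beta$ is concave in $\beta$. The third is Blackwell's theorem for pairs \cite{Bla}: if $\max_A[P(A)-\gamma Q(A)]\le\max_A[P'(A)-\gamma Q'(A)]$ for all $\gamma\ge0$, then $P=P'\mathsf M$ and $Q=Q'\mathsf M$ for some kernel $\mathsf M$.

All our lower bounds use the following way of merging pairs into one kernel.

\begin{definition}
Let $\mathsf J_i=(P_i^0,P_i^1)$, $i\in[m]$, be pairs, and let $M_i=\frac12(P_i^0+P_i^1)$. Their \textit{join} $\mathsf J_1\vee\dots\vee\mathsf J_m$ has input alphabet $[m]\times\{0,1\}$, and its row at $(i,b)$ is
\[
M_1\otimes\dots\otimes M_{i-1}\otimes P_i^b\otimes M_{i+1}\otimes\dots\otimes M_m.
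\]
\end{definition}

\begin{lemma}\label{lem:join}
For every generator $f$,
\[
\Delta_f(\mathsf J_1\vee\dots\vee\mathsf J_m)=\max_i\Delta_f(\mathsf J_i),\qquad
\eta_f(\mathsf J_1\vee\dots\vee\mathsf J_m)=\max_i\eta_f(\mathsf J_i).
\]
\end{lemma}

A pair can therefore be hidden inside a join. If each diameter under consideration is already matched by another member, adding the pair changes none of them, although it may raise $\eta_f$.

The \textit{testing region} of $\sK$ is the polygon
\[
\cR(\sK)\coloneqq\conv\{(\sK_x(A),\sK_{x'}(A)):\ x\ne x',\ A\text{ a set of outputs}\}\subset[0,1]^2.
\]
It contains $(0,0)$ and $(1,1)$. It is invariant under the \textit{swap} $(p,q)\mapsto(q,p)$ and the \textit{complement} $(p,q)\mapsto(\bar p,\bar q)$, and so is the function $R_f$. By \eqref{eq:twopoint},
\begin{equation}\label{eq:support}
\eta_\gamma(\sK)=\max_{(p,q)\in\cR(\sK)}(p-\gamma q).
\end{equation}
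The next lemma collects facts that are essentially standard \cite{KOV,DRS,ZDW}.

\begin{lemma}\label{lem:region}
We have $\sK\sim\sK'$ if and only if $\cR(\sK)=\cR(\sK')$. The region of a join is the convex hull of the regions of its members. For every $\sK$ there is a pair $\sK^\circ=(P^\circ,Q^\circ)\sim\sK$ such that $\conv\{(P^\circ(A),Q^\circ(A))\}_A=\cR(\sK)$ and $Q^\circ$ is $P^\circ$ listed in reverse order.
\end{lemma}

\begin{theorem}\label{thm:range}
For every generator $f$ and kernel $\sK$,
\[
\{\eta_f(\sK'):\sK'\sim\sK\}=[\eta_f^-(\sK),\eta_f^+(\sK)],\quad\text{where}\quad
\eta_f^-(\sK)\coloneqq\max_{\cR(\sK)}R_f,\quad\eta_f^+(\sK)\coloneqq\eta_f(\sK^\circ).
\]
For KL-divergence, the endpoints are
\begin{align}
\eta_\kl^-(\sK)&=\sup_{\gamma\ge1}\frac{\eta_\gamma(\sK)\,(\eta_\gamma(\sK)+\gamma-1)}{\gamma},\label{eq:lower}\\
\eta_\kl^+(\sK)&=\sL_{1/2}(P^\circ\|Q^\circ)=\int_1^\infty\frac{8\,\eta_\gamma(\sK)}{(1+\gamma)^3}\,\mathrm d\gamma.\label{eq:upper}
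\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:range}. In particular, \eqref{eq:upper} is the best upper bound on $\eta_\kl$ that can be computed from the profile. Theorem~\ref{thm:gap}, proved in Appendix~\ref{app:gap}, states how far this best bound can be from the truth.

\begin{example}
The pair $\sK=\sB(\frac12,\frac14)$ has profile $\frac14(2-\gamma)^+$. Here $P^\circ=(\frac12,\frac14,\frac14)$ and $Q^\circ=(\frac14,\frac14,\frac12)$. The kernels with this profile have KL coefficients filling the interval $[\frac{2-\sqrt3}4,\frac1{12}]\approx[0.067,0.083]$. The endpoints are attained by $\sK$ and $\sK^\circ$.
\end{example}

The gap does not depend on large likelihood ratios.

\begin{proposition}\label{prop:ldp}
Let $\eps>0$, $\rho=\tanh(\eps/2)$, $0<s<\rho^2$, and $c<\rho^2\,\Gamma_\kl(s/\rho^2)$. There are an $\eps$-LDP kernel $\sK$ and a pair $(P,Q)\sim\sK$ such that
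\[
\eta_\kl(\sK)\le s\qquad\text{and}\qquad\eta_\kl(P,Q)\ge\sL_{1/2}(P\|Q)>c.
\]
\end{proposition}

\begin{remark}
The non-linear contraction curves studied in \cite{ZADC,NGH} cannot close the gap, because they are functions of the profile. Indeed, for any generator $g$, $\gamma\ge1$, and $t\ge0$,
\[
\sup_{D_g(\mu\|\nu)\le t}\sE_\gamma(\mu\sK\|\nu\sK)
=\sup_{d_g(a\|b)\le t}\ \max_{(p,q)\in\cR(\sK)}\big[(ap+\bar aq)-\gamma(bp+\bar bq)\big].
\]
For ``$\ge$'', the inner maximum is attained at some $(\sK_x(A),\sK_{x'}(A))$, and we take inputs supported on $\{x,x'\}$. For ``$\le$'', fix $\mu,\nu,A$, and let $p$ and $q$ be the largest and smallest values of $\sK_x(A)$. Write $\sK_x(A)=q+(p-q)u(x)$ with $u(x)\in[0,1]$. The numbers $a=\mathbb E_\mu[u]$ and $b=\mathbb E_\nu[u]$ satisfy $d_g(a\|b)\le D_g(\mu\|\nu)$ by data processing.
\end{remark}

\subsection{General $f$-Divergences}
We next ask for which generators the interval in Theorem~\ref{thm:range} always collapses to a point. This happens only when $\eta_f$ is itself an entry of the profile.

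\begin{theorem}\label{thm:rigid}
For a generator $f$, the following are equivalent:
\begin{enumerate}
\item $\eta_f(\sK)=\eta_f(\sK')$ whenever $\sK\sim\sK'$;
\item there is $\gamma\ge1$ such that $\eta_f(\sK)=\eta_\gamma(\sK)$ for all $\sK$.
\end{enumerate}
\end{theorem}

In the other direction, no generator is much worse than that of KL-divergence.

\begin{theorem}\label{thm:log}
For every generator $f$ and $0<s\le\frac12$,
\[
\Gamma_f(s)\le2s\log\frac e{2s}.
\]
If $f$ is twice continuously differentiable near $1$ and $f''(1)>0$, then there is $c_f>0$ such that $\Gamma_f(s)\ge c_f\,s\log\frac1s$ for all sufficiently small $s$.
\end{theorem}

These theorems are proved in Appendices~\ref{app:rigid} and~\ref{app:log}. By Theorem~\ref{thm:gap}, the best leading constant valid for all $f$ lies between $\frac12$ and $2$. We do not determine it.

\section{Optimal Two-Point Formulas for the Contraction of KL-Divergence}\label{sec:diam}
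In this section we replace the $\sE_\gamma$-divergences by arbitrary ones. We say that generators $g_1,\dots,g_k$ \textit{determine $\eta_\kl$ within a factor $C$} if there is a function $\psi$ such that, for all $\sK$,
\[
\psi\big(\Delta_{g_1}(\sK),\dots,\Delta_{g_k}(\sK)\big)\le\eta_\kl(\sK)\le C\,\psi\big(\Delta_{g_1}(\sK),\dots,\Delta_{g_k}(\sK)\big).
\]
Nothing is assumed about $\psi$. An exact analogue of \eqref{eq:twopoint} would correspond to $C=1$.

\begin{theorem}\label{thm:sec}
Let $k\ge1$ and $h=\frac\pi{4k+2}$.
\begin{enumerate}
\item Let $\beta_j=\sin^2(jh)$ and $\Lambda_k(\sK)=\max_{j\in[k]}\max_{x,x'}\sL_{\beta_j}(\sK_x\|\sK_{x'})$. For every $\sK$,
\[
\Lambda_k(\sK)\le\eta_\kl(\sK)\le\sec^2(h)\,\Lambda_k(\sK).
\]
\item For any generators $g_1,\dots,g_k$ and any $1\le C<\sec^2h$, there are kernels $\sK,\sK'$ with positive entries and at most $2k+2$ inputs such that
\[
\Delta_{g_j}(\sK)=\Delta_{g_j}(\sK')\ \text{ for all }j\in[k],\qquad\eta_\kl(\sK')>C\,\eta_\kl(\sK)>0.
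\]
\item If every $D_{g_j}$ is symmetric in its arguments, part 2 holds for every $1\le C<2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sec}. For the lower bound, a minimax argument shows that a divergence bounded by a multiple of $\eta_\kl$ is bounded by the same multiple of a single $\sL_\beta$. Writing $\beta=\sin^2\theta$, the $k$ diameters thus probe at most $2k$ angles in $[0,\frac\pi2]$. We construct a pair whose Le Cam divergence peaks in the largest gap between these angles, and we hide it in a join.

\begin{example}
For $k=1$ we have $\beta_1=\frac14$, and the theorem gives
\[
\frac34\,\max_{x,x'}\sum_y\frac{(\sK_x(y)-\sK_{x'}(y))^2}{\sK_x(y)+3\sK_{x'}(y)}
\ \le\ \eta_\kl(\sK)\ \le\
\max_{x,x'}\sum_y\frac{(\sK_x(y)-\sK_{x'}(y))^2}{\sK_x(y)+3\sK_{x'}(y)}.
\]
No single diameter does better. Part 3 shows that \eqref{eq:OP} is optimal among symmetric divergences, so the asymmetry is necessary. For $k=2$ and $k=3$ the optimal factors are about $1.106$ and $1.052$. For large $k$ the factor is $1+\frac{\pi^2}{16k^2}+O(k^{-3})$.
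\end{example}

\section{Applications to Local Differential Privacy}\label{sec:ldp}
We now return to two uses of $\sE_\gamma$-contraction in \cite{ADC}.

\subsection{Effective Sample Size}
Suppose that i.i.d.\ samples from $P_0$ or $P_1$ are released through a fixed mechanism $\sK$. The Stein exponent is then $D_\kl(P_0\sK\|P_1\sK)$. Its largest ratio to the non-private exponent is $\eta_\kl(\sK)$, so $n\eta_\kl(\sK)$ plays the role of an effective sample size. In \cite{ADC} this ratio is bounded by $\varphi(\eps,\delta)=1-(1-\delta)e^{-\eps}$ for $(\eps,\delta)$-LDP mechanisms.

Let $\delta(\eps)$ be the least $\delta$ for which $\sK$ is $(\eps,\delta)$-LDP. Theorem~\ref{thm:range} reads
\[
\sup_{\eps\ge0}\ \delta(\eps)\,\varphi(\eps,\delta(\eps))\ \le\ \eta_\kl(\sK)\ \le\ \int_0^\infty\frac{8e^\eps\,\delta(\eps)}{(1+e^\eps)^3}\,\mathrm d\eps.
\]
Both bounds are attained for every curve $\delta(\cdot)$ that arises from a finite mechanism. By Theorem~\ref{thm:gap}, an analysis that uses only this curve must overestimate the effective sample size of some mechanism with $\eta_\kl=s$ by a factor $(\frac12+o(1))\log\frac1s$ as $s\to0$.

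\subsection{Tensor Products}
Lemma 2 of \cite{ADC} bounds $\eta_\tv(\sK^{\otimes n})$ in terms of $\eta_\gamma(\sK)$. Even with the whole profile available, every bound of this kind is nearly vacuous for some mechanisms whose true coefficient is nearly zero.

\begin{corollary}\label{cor:tensor}
Fix $\eps>0$. For all large $n$ there are $\eps$-LDP mechanisms $\sK_n\sim\sK_n'$ such that
\[
\eta_\tv(\sK_n^{\otimes n})\le\frac{\sqrt2}{(\log n)^{1/4}},\qquad
\eta_\gamma\big((\sK_n')^{\otimes n}\big)\ge1-\sqrt\gamma\,e^{-(\frac14-o(1))\sqrt{\log n}}\quad\text{for all }\gamma\ge1.
\]
\end{corollary}

The proof is in Appendix~\ref{app:tensor}. The two mechanisms satisfy exactly the same $(\eps,\delta)$ guarantees for one use. After $n$ uses, the first is $(0,o(1))$-LDP, while the second fails $(\eps',\delta')$-LDP for any fixed $\eps'$ and $\delta'<1$ once $n$ is large.

\begin{thebibliography}{99}
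\small
\bibitem{Dob} R.~L. Dobrushin, ``Central limit theorem for nonstationary Markov chains. I,'' \emph{Theory Probab. Appl.}, vol.~1, 1956.
\bibitem{ADC} S.~Asoodeh, M.~Diaz, and F.~P. Calmon, ``Contraction of $\sE_\gamma$-divergence and its applications to privacy,'' arXiv:2012.11035.
\bibitem{NGH} T.~Nuradha, I.~George, and C.~Hirche, ``Information contraction under $(\eps,\delta)$-differentially private mechanisms,'' arXiv:2601.16845.
\bibitem{CKZ} J.~E. Cohen, J.~H.~B. Kemperman, and G.~Zb\u{a}ganu, \emph{Comparisons of Stochastic Matrices}. Birkh\"auser, 1998.
\bibitem{AZ} S.~Asoodeh and H.~Zhang, ``Contraction of locally differentially private mechanisms,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2024.
\bibitem{GI} E.~Ghazi and I.~Issa, ``Total variation meets differential privacy,'' arXiv:2311.01553.
\bibitem{ZADC} B.~Zamanlooy, S.~Asoodeh, M.~Diaz, and F.~P. Calmon, ``$\sE_\gamma$-mixing time,'' in \emph{Proc. IEEE ISIT}, 2024.
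\bibitem{OP} O.~Ordentlich and Y.~Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' \emph{IEEE Trans. Inf. Theory}, 2022, arXiv:2010.01987.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017.
\bibitem{CRS} M.-D. Choi, M.~B. Ruskai, and E.~Seneta, ``Equivalence of certain entropy contraction coefficients,'' \emph{Linear Algebra Appl.}, vol.~208/209, 1994.
\bibitem{BNOP} A.~Bhatt, B.~Nazer, O.~Ordentlich, and Y.~Polyanskiy, ``Information-distilling quantizers,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{PJL} A.~Pensia, V.~Jog, and P.-L. Loh, ``Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities,'' \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{Bla} D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol.~24, 1953.
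\bibitem{KOV} P.~Kairouz, S.~Oh, and P.~Viswanath, ``The composition theorem for differential privacy,'' in \emph{Proc. ICML}, 2015.
\bibitem{DRS} J.~Dong, A.~Roth, and W.~J. Su, ``Gaussian differential privacy,'' \emph{J. Roy. Statist. Soc. B}, vol.~84, 2022.
\bibitem{ZDW} Y.~Zhu, J.~Dong, and Y.-X. Wang, ``Optimal accounting of differential privacy via characteristic function,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{BBGHS} B.~Balle, G.~Barthe, M.~Gaboardi, J.~Hsu, and T.~Sato, ``Hypothesis testing interpretations and R\'enyi differential privacy,'' in \emph{Proc. AISTATS}, 2020.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:join}}
For a pair, the definition of the contraction coefficient reads
\begin{equation}\label{eq:pair}
\eta_f(P,Q)=\sup_{a,b:\ 0<d_f(a\|b)<\infty}\frac{D_f(aP+\bar aQ\,\|\,bP+\bar bQ)}{d_f(a\|b)}.
\end{equation}
Let $\Phi$ be either $\eta_f$ or $\Delta_f$, restricted to pairs. Then $\Phi(P,Q)$ is jointly convex, being a supremum of jointly convex functions. It is symmetric in $P$ and $Q$, and it does not change when both rows are tensored with a common distribution. By \eqref{eq:binary} and the definition of $\Delta_f$, it suffices to maximize $\Phi$ over pairs of rows of the join.

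The rows $(i,0)$ and $(i,1)$ give $\Phi(\mathsf J_i)$. Now take rows $(i,b)$ and $(j,c)$ with $i\ne j$. After common factors are removed, they form the pair
\[
(P_i^b\otimes M_j,\ M_i\otimes P_j^c)
=\tfrac12\big(P_i^b\otimes P_j^c,\ P_i^{1-b}\otimes P_j^c\big)
+\tfrac12\big(P_i^b\otimes P_j^{1-c},\ P_i^b\otimes P_j^c\big).
\]
By convexity, its value is at most $\frac12\Phi(\mathsf J_i)+\frac12\Phi(\mathsf J_j)$. \qed

\subsection{Proof of Lemma~\ref{lem:region}}
Let $S\subset[0,1]^2$ be compact, convex, and invariant under swap and complement, with $(0,0),(1,1)\in S$. Its support function in direction $(u,v)$ is $u+v$ if $u,v\ge0$, and $0$ if $u,v\le0$. By the two symmetries, its values in the directions $(1,-\gamma)$, $\gamma\ge1$, determine its values in the directions $(-\gamma,1)$, $(-1,\gamma)$, and $(\gamma,-1)$. They therefore determine $S$. With \eqref{eq:support} this proves the first claim. The second follows in the same way, since by Lemma~\ref{lem:join} the profile of a join is the maximum of the profiles of its members.

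For the third claim, follow the boundary of $\cR(\sK)$ from $(0,0)$ to $(1,1)$ inside $\{p\ge q\}$. Let $(P^\circ(y),Q^\circ(y))$, $y\in[m]$, be the successive edge vectors. The starting point minimizes both coordinates and the endpoint maximizes both, so these vectors are non-negative. They sum to $(1,1)$, so $P^\circ$ and $Q^\circ$ are distributions. The polygon $\cR(\sK)$ is centrally symmetric, hence it is the Minkowski sum of the segments from the origin to these $m$ vectors. This sum is $\conv\{(P^\circ(A),Q^\circ(A))\}_A$. Swap invariance then gives $\cR(\sK^\circ)=\cR(\sK)$. Finally, $(p,q)\mapsto(\bar q,\bar p)$ maps the boundary arc onto itself and reverses its direction. Thus $Q^\circ(y)=P^\circ(m+1-y)$. \qed

\subsection{Proof of Theorem~\ref{thm:range}}\label{app:range}
Let $\sK'\sim\sK$. Restricting the input and quantizing the output cannot increase $\eta_f$, so $R_f(\sK'_x(A),\sK'_{x'}(A))\le\eta_f(\sK')$. By \eqref{eq:pair}, $R_f$ is convex. Its maximum over $\cR(\sK')=\cR(\sK)$ is therefore attained at a vertex, and $\eta_f^-(\sK)\le\eta_f(\sK')$.

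Every point $(\sK'_x(A),\sK'_{x'}(A))$ lies in the convex hull of the points $(P^\circ(B),Q^\circ(B))$. By Blackwell's theorem, each pair of rows of $\sK'$ is a post-processing of $\sK^\circ$. Data processing and \eqref{eq:binary} give $\eta_f(\sK')\le\eta_f^+(\sK)$.

Let $z_1,\dots,z_m$ be the vertices of $\cR(\sK)$. Since $z_i\in\cR(\sB(z_i))\subset\cR(\sK)$, the join of the $\sB(z_i)$ has the profile of $\sK$. By Lemma~\ref{lem:join}, its coefficient is $\eta_f^-(\sK)$. Adding the member $(\sK^\circ)^{(t)}$, $t\in(0,1]$, leaves the profile unchanged and turns the coefficient into $\max\{\eta_f^-(\sK),t\eta_f^+(\sK)\}$. Hence every value in the interval occurs.

We turn to \eqref{eq:lower}. For $p\ne q$,
\[
\sL_\beta(\Ber(p)\|\Ber(q))=\frac{(p-q)^2}{(\beta/\bar\beta)\,p\bar p+(\bar\beta/\beta)\,q\bar q+p\bar q+\bar pq}.
\]
The infimum of the denominator over $\beta$ is $(\sqrt{p\bar q}+\sqrt{\bar pq})^2$. As $p-q=p\bar q-\bar pq$, we recover the known formula
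\begin{equation}\label{eq:RKL}
R_\kl(p,q)=\big(\sqrt{p\bar q}-\sqrt{\bar pq}\big)^2.
\end{equation}
For $\gamma\ge1$ and $\delta=p-\gamma q$, the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\frac{\delta(\delta+\gamma-1)}\gamma=p\bar q+\bar pq-\gamma q\bar q-\frac{p\bar p}\gamma\le R_\kl(p,q).
\end{equation}
Applying this at a maximizer in \eqref{eq:support} proves ``$\ge$'' in \eqref{eq:lower}.

For ``$\le$'', use the symmetries to choose a maximizer $(p,q)$ of $R_\kl$ on $\cR(\sK)$ with $q\le p$ and $p+q\le1$. Then $p\bar p\ge q\bar q$. If $q>0$, the number $\gamma=\sqrt{p\bar p/(q\bar q)}$ lies in $[1,p/q]$ and gives equality in \eqref{eq:amgm}. If $q=0$, equality is approached as $\gamma\to\infty$. In both cases $0\le\delta\le\eta_\gamma(\sK)$. Since $\delta(\delta+\gamma-1)$ is increasing in $\delta\ge0$, \eqref{eq:lower} follows.

Finally, reversing the output alphabet exchanges $P^\circ$ and $Q^\circ$. So $\sL_\beta(P^\circ\|Q^\circ)$ is symmetric about $\beta=\frac12$, and by concavity it is largest there. For $p\ge q\ge0$ with $p>0$, direct integration gives
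\[
\frac{(p-q)^2}{2(p+q)}=\int_1^\infty\frac{4\,(p-\gamma q)^+}{(1+\gamma)^3}\,\mathrm d\gamma.
\]
Sum this identity over the outputs, exchanging $p$ and $q$ where $q>p$. Since $\sE_\gamma(P^\circ\|Q^\circ)=\sE_\gamma(Q^\circ\|P^\circ)=\eta_\gamma(\sK)$, we obtain \eqref{eq:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Suppose $\eta_\kl(\sK)\le s$. By \eqref{eq:lower}, $\eta_\gamma(\sK)$ is at most the positive root of $\delta(\delta+\gamma-1)=s\gamma$, namely
\[
e_s(\gamma)\coloneqq\tfrac12\Big(1-\gamma+\sqrt{(\gamma-1)^2+4s\gamma}\Big).
\]
Let $\sK'\sim\sK$. By \eqref{eq:upper} and the substitution $u=\frac{\gamma-1}{\gamma+1}$,
\begin{align}
\eta_\kl(\sK')\le\int_1^\infty\frac{8\,e_s(\gamma)}{(1+\gamma)^3}\,\mathrm d\gamma
&=2\int_0^1\Big(\sqrt{s+(1-s)u^2}-u\Big)\mathrm du\nonumber\\
&=\frac s{\sqrt{1-s}}\operatorname{arsinh}\sqrt{\frac{1-s}s}.\label{eq:integral}
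\end{align}
The last expression is the right side of \eqref{eq:Gamma}.

For sharpness, write $s=\sin^2\alpha$ with $\alpha\in(0,\frac\pi2)$. For $x\in[0,\frac\pi2-\alpha]$, let $(p,q)=(\sin^2(x+\alpha),\sin^2x)$. Then $R_\kl(p,q)=s$ by \eqref{eq:RKL}, and
\[
p-\gamma q=\tfrac12\Big(1-\gamma+\operatorname{Re}\big[e^{2\mathrm ix}(\gamma-e^{2\mathrm i\alpha})\big]\Big),
\qquad|\gamma-e^{2\mathrm i\alpha}|^2=(\gamma-1)^2+4s\gamma.
\]
For $\gamma\ge1$ we have $-\arg(\gamma-e^{2\mathrm i\alpha})\in(0,\frac\pi2-\alpha]$. Choosing $2x$ equal to this angle gives a point $z_\gamma=(p,q)$ with $R_\kl(z_\gamma)=s$ and $p-\gamma q=e_s(\gamma)$.

Let $\gamma_1,\gamma_2,\dots$ be dense in $[1,\infty)$, and put
\begin{equation}\label{eq:extremal}
\mathsf W_m=\sB(z_{\gamma_1})\vee\dots\vee\sB(z_{\gamma_m}).
\end{equation}
By Lemma~\ref{lem:join}, $\eta_\kl(\mathsf W_m)=s$. The profile of $\mathsf W_m$ increases with $m$, is at most $e_s$, and equals $e_s$ at $\gamma_1,\dots,\gamma_m$. Profiles are $1$-Lipschitz by \eqref{eq:support}, and $e_s$ is continuous, so these profiles converge to $e_s$ everywhere. By monotone convergence and \eqref{eq:upper}, $\eta_\kl(\mathsf W_m^\circ)$ tends to \eqref{eq:integral}. As $\mathsf W_m^\circ\sim\mathsf W_m$, the theorem follows. \qed

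\subsection{Proof of Proposition~\ref{prop:ldp}}
Take $\mathsf W=\bigvee_i\sB(z_i)$ as in \eqref{eq:extremal}, with $s/\rho^2$ in place of $s$. Use enough members that $\mathsf W^\circ=(P^\circ,Q^\circ)$ satisfies $\rho^2\sL_{1/2}(P^\circ\|Q^\circ)>c$.

Let $a=\frac{1+\rho}2$, so that $a/\bar a=e^\eps$, and let $T(p,q)=(ap+\bar aq,\ \bar ap+aq)$. This linear map fixes $(0,0)$ and $(1,1)$ and commutes with swap and complement. Define
\[
\sK=\bigvee_i\sB(Tz_i),\qquad(P,Q)=(aP^\circ+\bar aQ^\circ,\ \bar aP^\circ+aQ^\circ).
\]
By Lemma~\ref{lem:region}, both have testing region $T\cR(\mathsf W)$, so they have the same profile. The likelihood ratio of $(P,Q)$ lies in $[e^{-\eps},e^\eps]$. Hence both are $\eps$-LDP.

The kernel $\sB(Tz_i)$ is $\sB(a,\bar a)$ followed by $\sB(z_i)$. Contraction coefficients are submultiplicative under composition, and $R_\kl(a,\bar a)=\rho^2$. Thus $R_\kl(Tz_i)\le s$, and Lemma~\ref{lem:join} gives $\eta_\kl(\sK)\le s$. Finally, $P+Q=P^\circ+Q^\circ$ and $P-Q=\rho(P^\circ-Q^\circ)$. Therefore $\sL_{1/2}(P\|Q)=\rho^2\sL_{1/2}(P^\circ\|Q^\circ)>c$. \qed

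\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
The second statement clearly implies the first. Assume the first, and write $R=R_f$. By Theorem~\ref{thm:range},
\begin{equation}\label{eq:collapse}
\eta_f(\sK)=\max_{x,x',A}R(\sK_x(A),\sK_{x'}(A))\qquad\text{for every }\sK.
\end{equation}
Put $\mathbf 0=(0,0)$, $\mathbf 1=(1,1)$, and $\mathbf e=(1,0)$. For $z=(p,q)$, put $\bar z=\mathbf 1-z$ and $z^\dagger=(\bar q,\bar p)$. The function $R$ is convex, invariant under swap and complement, zero on the diagonal, and equal to $1$ at $\mathbf e$. It follows that $0\le R(p,q)\le|p-q|$.

Let $U=\{(p,q):0<q<p<1,\ R(p,q)>0\}$, which is invariant under $z\mapsto z^\dagger$. This set is non-empty. Indeed, since $f$ is not affine, there are $a,b\in(0,1)$ with $d_f(a\|b)>0$. For these inputs and the pair $\sB(z)$, the ratio in \eqref{eq:pair} tends to $1$ as $z\to\mathbf e$. Fix $z\in U$.

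\textit{Step 1: thinning.} The pair $\sB(z)^{(1/2)}$ has coefficient $R(z)/2$. Its events give the points $\frac12(u+v)$ with $u\in\{\mathbf 0,z,\bar z,\mathbf 1\}$ and $v\in\{\mathbf 0,\mathbf 1\}$. Up to the symmetries, the only ones off the diagonal are $z/2$ and $z^\dagger/2$. By \eqref{eq:collapse}, there is $\tilde z\in\{z,z^\dagger\}$ such that $w=\tilde z/2$ satisfies $R(w)=R(\tilde z)/2>0$.

\textit{Step 2: mixing with a noiseless kernel.} Consider the pair that applies $\sB(w)$ or $\sB(\mathbf e)$, each with probability $\frac12$, and reveals which one it applied. By \eqref{eq:pair}, its coefficient is $\frac12(R(w)+1)>\frac12$. Its events give the points $\frac12(u+v)$ with $u\in\{\mathbf 0,w,\bar w,\mathbf 1\}$ and $v\in\{\mathbf 0,\mathbf e,\bar{\mathbf e},\mathbf 1\}$. Except for $\frac12(w+\mathbf e)$ and its complement, all of them satisfy $|p-q|\le\frac12$, and hence $R\le\frac12$. So \eqref{eq:collapse} forces
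\[
R\big(\tfrac14\mathbf 0+\tfrac14\tilde z+\tfrac12\mathbf e\big)=\tfrac12(R(w)+1)=\tfrac14R(\mathbf 0)+\tfrac14R(\tilde z)+\tfrac12R(\mathbf e).
\]
If a convex function on a triangle meets its affine interpolant at an interior point, the two agree on the whole triangle. Thus $R(p,q)=p-\gamma q$ on the non-degenerate triangle with vertices $\mathbf 0,\tilde z,\mathbf e$, for some $\gamma$. The bound $R\le|p-q|$ gives $\gamma\ge1$.

\textit{Step 3: one value of $\gamma$.} Any two such triangles lie on the same side of their common edge $[\mathbf 0,\mathbf e]$, so their interiors meet. Hence $\gamma$ does not depend on $z\in U$. A convex function that equals an affine function on an open set dominates it everywhere. With the symmetries, this yields
\[
R(p,q)\ge\max\{0,\ p-\gamma q,\ \bar q-\gamma\bar p\}=\eta_\gamma(\sB(p,q))\qquad\text{for }p\ge q.
\]
Equality holds on $U$ by Step 2, and it holds wherever $R=0$. It also holds when $q=0$ or $p=1$, because the right side is then $p-q$. So $R(z)=\eta_\gamma(\sB(z))$ for $p\geq q$, and by the swap on the whole square. Now \eqref{eq:collapse} and \eqref{eq:twopoint} give $\eta_f=\eta_\gamma$. \qed

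\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}
\textit{Upper bound.} Let $\sK'\sim\sK$ with $\eta_f(\sK)\le s$, and let $P,Q$ be two rows of $\sK'$. By Theorem~\ref{thm:range}, $R_f(P(A),Q(A))\le s$ for every $A$. Fix $a,b$ with $0<d_f(a\|b)<\infty$, and define
\[
G(p,q)=\frac{F(ap+\bar aq,\ bp+\bar bq)}{d_f(a\|b)},\qquad p,q\ge0.
\]
By \eqref{eq:binary} and \eqref{eq:pair}, it suffices to bound $\sum G(p,q)$.

The function $G$ is non-negative, convex, and positively homogeneous, with $G(1,1)=0$ and $G(1,0)+G(0,1)=1$. In particular, $r\mapsto G(1,r)$ is non-increasing on $[0,1]$. For every $A$,
\[
G(P(A),Q(A))\le G(P(A),Q(A))+G(P(A^c),Q(A^c))\le R_f(P(A),Q(A))\le s.
\]
For $t>0$, let $A_t$ be the set of outputs with $p>q$ and $G(1,q/p)>t$. If $A_t$ is non-empty, then $Q(A_t)/P(A_t)$ is at most the largest ratio $q/p$ on $A_t$. Hence $G(P(A_t),Q(A_t))\ge tP(A_t)$, and so $P(A_t)\le s/t$. Also, $A_t$ is empty for $t\ge G(1,0)$. With $J(m)=\int_0^m\min\{1,s/t\}\,\mathrm dt$, we get
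\[
\sum_{p>q}G(p,q)=\sum_{p>q}p\,G(1,q/p)=\int_0^\infty P(A_t)\,\mathrm dt\le J(G(1,0)).
\]
In the same way, $\sum_{p<q}G(p,q)\le J(G(0,1))$. Since $J$ is concave, the total is at most $2J(\frac12)=2s\log\frac e{2s}$.

\textit{Lower bound.} Recall that $f\ge0$. The hypothesis gives constants $0<c\le C$ such that $c(t-1)^2\le f(t)\le C(t-1)^2$ on $[\frac12,2]$. Thus $c\chi^2\le D_f\le C\chi^2$ whenever the likelihood ratio lies in $[\frac12,2]$. Data processing through $\sB(\frac23,\frac13)$ then shows that $d_f(a\|b)\ge\frac{4c}9(a-b)^2$ for all $a,b$.

Let $(P,Q)$ be any $(\log2)$-LDP pair. Any two mixtures of $P$ and $Q$ have likelihood ratio in $[\frac12,2]$, and $\frac13(p+q)\le bp+\bar bq\le p+q$. Therefore
\[
2c\,(a-b)^2\sL_{1/2}(P\|Q)\le D_f(aP+\bar aQ\|bP+\bar bQ)\le6C\,(a-b)^2\sL_{1/2}(P\|Q).
\]
Insert this in \eqref{eq:pair}. For the lower estimate take $(a,b)=(\frac23,\frac13)$, for which $d_f(a\|b)\le C/2$. We obtain
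\[
\frac{4c}{9C}\,\sL_{1/2}(P\|Q)\le\eta_f(P,Q)\le\frac{27C}{2c}\,\sL_{1/2}(P\|Q).
\]
Now apply Proposition~\ref{prop:ldp} with $\eps=\log2$, so that $\rho=\frac13$. By \eqref{eq:binary} and \eqref{eq:LC}, its kernel $\sK$ satisfies $\eta_f(\sK)\le\frac{27C}{2c}s$. It follows that
\[
\Gamma_f\Big(\frac{27C}{2c}\,s\Big)\ge\frac{4c}{81C}\,\Gamma_\kl(9s),\qquad0<s<\tfrac19,
\]
and Theorem~\ref{thm:gap} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sec}}\label{app:sec}
For $\beta=\sin^2\theta$ with $0<\theta<\frac\pi2$, we have
\[
\sL_\beta(P\|Q)=\sum\frac{(p-q)^2}{N_\theta(p,q)},\qquad N_\theta(p,q)\coloneqq\frac p{\cos^2\theta}+\frac q{\sin^2\theta}.
\]
Given $0<\theta_1<\theta_2<\frac\pi2$, put $u=\cos^2\theta_1\cos^2\theta_2$ and $v=\sin^2\theta_1\sin^2\theta_2$. Substitution and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:uv}
N_{\theta_1}(u,v)=N_{\theta_2}(u,v)=1,\qquad\min_\theta N_\theta(u,v)=(\sqrt u+\sqrt v)^2=\cos^2(\theta_2-\theta_1).
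\end{equation}
Since $N_\theta(u,v)$ is convex as a function of $\beta$, it is at least $1$ for $\theta\notin(\theta_1,\theta_2)$.

\textit{Part 1.} The first inequality follows from \eqref{eq:binary} and \eqref{eq:LC}. For the second, fix two rows $P,Q$ of $\sK$. Since $(2k+1)h=\frac\pi2$, we have $\beta_{2k+1-j}=1-\beta_j$. Hence $\sL_{\beta_j}(P\|Q)\le\Lambda_k(\sK)$ for all $j\in[2k]$.

Suppose $\theta$ lies strictly between $\theta_1=jh$ and $\theta_2=(j+1)h$, where $1\le j<2k$. The ratio of the two coefficients of the linear form $N_\theta$ is $\tan^2\theta$, which is increasing. So $N_\theta=aN_{\theta_1}+bN_{\theta_2}$ for some $a,b>0$. Evaluating at $(u,v)$ and using \eqref{eq:uv} shows that $a+b\ge\cos^2h$. With $\lambda=a/(a+b)$, the convexity of $t\mapsto1/t$ gives
\[
\frac1{N_\theta}\le\frac1{a+b}\Big(\frac\lambda{N_{\theta_1}}+\frac{\bar\lambda}{N_{\theta_2}}\Big).
\]
Hence $\sL_\beta(P\|Q)\le\sec^2(h)\Lambda_k(\sK)$. If $\theta<h$, comparing coefficients gives $N_\theta\ge\cos^2(h)N_h$, and the same bound follows. The case $\theta>2kh$ reduces to this one by exchanging $P$ and $Q$. Taking the supremum over $\beta$ and over the rows proves part 1.

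\textit{Part 2.} Let $\mathcal B$ be the family of pairs of distinct, strictly positive distributions. For such a pair, $\sL_\beta$ extends continuously to $\beta\in[0,1]$ and vanishes at both endpoints. Define
\[
A_j=\sup_{(P,Q)\in\mathcal B}\frac{D_{g_j}(P\|Q)}{\eta_\kl(P,Q)}\in(0,\infty].
\]

\textit{Step 1: each divergence selects one node.} We claim that if $A_j<\infty$, there is $b_j\in[0,1]$ such that
\begin{equation}\label{eq:node}
D_{g_j}(P\|Q)\le A_j\,\sL_{b_j}(P\|Q)\qquad\text{for all }(P,Q)\in\mathcal B.
\end{equation}
For $\mathsf J=(P,Q)\in\mathcal B$, let $\phi_{\mathsf J}(\beta)=A_j\sL_\beta(P\|Q)-D_{g_j}(P\|Q)$. This function is continuous and concave on $[0,1]$, and its maximum is non-negative by \eqref{eq:LC}.

Take $\mathsf J_1,\dots,\mathsf J_m\in\mathcal B$ and a probability vector $\lambda$. Let $\mathsf J$ be the pair that draws $i\sim\lambda$, applies $\mathsf J_i$, and also reveals $i$. After indices of zero weight are dropped, $\mathsf J\in\mathcal B$ and $\phi_{\mathsf J}=\sum_i\lambda_i\phi_{\mathsf J_i}$. The minimax theorem gives
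\[
\max_\beta\min_i\phi_{\mathsf J_i}(\beta)=\min_\lambda\max_\beta\sum_i\lambda_i\phi_{\mathsf J_i}(\beta)\ge0.
\]
So the compact sets $\{\beta:\phi_{\mathsf J}(\beta)\ge0\}$, $\mathsf J\in\mathcal B$, have the finite intersection property. Any common point $b_j$ satisfies \eqref{eq:node}.

\textit{Step 2: a pair that peaks between the nodes.} Call $b_j$ and $1-b_j$ \textit{nodes}, for each $j$ with $A_j<\infty$. There are at most $2k$ nodes, so some open interval of length $h$ in $(0,\frac\pi2)$ contains none of their angles. Choose $\theta_1<\theta_2$ in this interval with $\sec^2(\theta_2-\theta_1)>C$ and $\theta_1+\theta_2\ne\frac\pi2$. The latter condition ensures $u\ne v$, since $\sqrt u-\sqrt v=\cos(\theta_1+\theta_2)$.

For small $\tau>0$, let $\mathsf J_*=\sB(\tau u,\tau v)\in\mathcal B$. Uniformly in $\theta$,
\[
\sL_\beta(\Ber(\tau u)\|\Ber(\tau v))=\frac{\tau(u-v)^2}{N_\theta(u,v)}+O(\tau^2).
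\]
Fix $r$ with $1<r<\sec^2(\theta_2-\theta_1)/C$, and put $\ell=r\tau(u-v)^2$. Take $\tau$ small enough. By \eqref{eq:uv} and the sentence after it, this Le Cam divergence is then less than $\ell$ at every node, while its maximum exceeds $C\ell$. Applying \eqref{eq:node} to both orderings of the rows, we obtain
\begin{equation}\label{eq:star}
\eta_\kl(\mathsf J_*)>C\ell,\qquad\Delta_{g_j}(\mathsf J_*)<A_j\ell\quad\text{for all }j\in[k].
\end{equation}
When $A_j=\infty$, the last inequality holds because $\mathsf J_*$ has positive entries.

\textit{Step 3: hiding the pair.} By \eqref{eq:star} and the definition of $A_j$, there are $(P_j,Q_j)\in\mathcal B$ with
\[
\frac{D_{g_j}(P_j\|Q_j)}{\eta_\kl(P_j,Q_j)}>\frac{\Delta_{g_j}(\mathsf J_*)}\ell.
\]
Choose $\kappa\in(0,1)$ with $\kappa\ell<\eta_\kl(P_j,Q_j)$ for all $j$. Let $\mathsf J_j$ be the thinning of $(P_j,Q_j)$ by the factor $\kappa\ell/\eta_\kl(P_j,Q_j)$. Then $\eta_\kl(\mathsf J_j)=\kappa\ell$ and $\Delta_{g_j}(\mathsf J_j)\ge\Delta_{g_j}(\mathsf J_*^{(\kappa)})$. Define
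\[
\sK=\mathsf J_1\vee\dots\vee\mathsf J_k,\qquad\sK'=\mathsf J_1\vee\dots\vee\mathsf J_k\vee\mathsf J_*^{(\kappa)}.
\]
Both kernels have positive entries and at most $2k+2$ inputs. By Lemma~\ref{lem:join}, they have the same $g_j$-diameter for every $j$. The same lemma gives $\eta_\kl(\sK)=\kappa\ell$ and $\eta_\kl(\sK')>C\kappa\ell$.

\textit{Part 3.} If $D_{g_j}$ is symmetric and $A_j<\infty$, average \eqref{eq:node} over the two orderings of the rows. Concavity in $\beta$ gives
\[
D_{g_j}(P\|Q)\le\tfrac12A_j\big[\sL_{b_j}(P\|Q)+\sL_{1-b_j}(P\|Q)\big]\le A_j\,\sL_{1/2}(P\|Q).
\]
So we may take every node to be $\frac12$, and the interval $(0,\frac\pi4)$ contains no node angle. Since $\sec^2\frac\pi4=2$, Steps 2 and 3 apply for every $C<2$. \qed

\subsection{Proof of Corollary~\ref{cor:tensor}}\label{app:tensor}
Let $s=1/(n\sqrt{\log n})$. For fixed $\rho$, Theorem~\ref{thm:gap} gives $\rho^2\Gamma_\kl(s/\rho^2)=(\frac12+o(1))\,s\log\frac1s$. Proposition~\ref{prop:ldp} therefore provides an $\eps$-LDP kernel $\sK_n$ and a pair $\sK_n'\sim\sK_n$ with
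\[
\eta_\kl(\sK_n)\le s,\qquad\eta_\kl(\sK_n')\ge\big(\tfrac12-o(1)\big)\frac{\sqrt{\log n}}n.
\]
The affinity $\mathsf A(P,Q)=\sum\sqrt{pq}$ is multiplicative over products. It satisfies $\tv^2\le1-\mathsf A^2$ and
\[
\sE_\gamma(P\|Q)=1-\sum\min\{p,\gamma q\}\ge1-\sqrt\gamma\,\mathsf A(P,Q).
\]
By the first inequality in \eqref{eq:OP}, any two rows of $\sK_n$ have affinity at least $1-s$. Any two rows of $\sK_n^{\otimes n}$ thus satisfy $\tv^2\le1-(1-s)^{2n}\le2/\sqrt{\log n}$.

By the second inequality in \eqref{eq:OP}, the two rows of $\sK_n'$ have affinity at most $1-\frac12\eta_\kl(\sK_n')$. Their $n$-fold powers are rows of $(\sK_n')^{\otimes n}$ with affinity at most $e^{-(\frac14-o(1))\sqrt{\log n}}$. Both claims now follow from \eqref{eq:twopoint}. \qed

\end{document}
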